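# Exact Ranges of Central Moments for Interval Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich, Longpré, Ferson, and Ginzburg showed how to bound the $m$-th sample central moment exactly when each of $n$ data values is only known to lie in an interval. For even $m$, the lower bound takes time $O(n^2)$ and the upper bound takes time $O(2^n)$. If no $C$ of the intervals share a point, both bounds take time $O(n^2)$ for even $m$ and $O(n^3)$ for odd $m$. Here $m$ and $C$ are fixed, and real arithmetic and finding the roots of bounded-degree polynomials have unit cost. We give a short proof of all these results. The polynomial-time bounds follow from one lemma, which covers even and odd $m$, minima and maxima, at once. No systems of polynomial equations are needed.

## 1 Formulation of the Problem

**Central moments.** The spread, asymmetry, and tails of a sample $x=(x_1,\dots,x_n)$ are commonly described by its central moments

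$$M_m=\frac1n\sum_{i=1}^n (x_i-E)^m,\qquad\text{where } E=\frac1n\sum_{i=1}^n x_i .$$

Since $M_1=0$, we assume $m\ge2$.

**Interval data.** Measurement error, censoring, or privacy protection may leave us with only an interval $\mathbf x_i=[\underline x_i,\overline x_i]$ for each $x_i$; we allow $\underline x_i=\overline x_i$. The task is then to find the minimum $\underline M_m$ and the maximum $\overline M_m$ of $M_m$ over the box $B=\mathbf x_1\times\dots\times\mathbf x_n$.

**What is known.** Computing $\overline M_2$ is NP-hard [2], so fast algorithms for the whole range call for a restriction on the intervals. The results stated in the abstract are Theorems 1–5 of [4]. Later work treats the variance in linear time in important cases [10], symmetric convex functions (a class that includes the even moments) [9], and odd moments for the intervals that arise in privacy protection [3, 8]. The book [6] surveys the area.

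The proofs in [4] vary one coordinate at a time. This moves the mean, and leads to thresholds $E\pm M_{m-1}^{1/(m-1)}$ that must be recovered from consistency equations. There are three separate case analyses and a second-derivative computation. For odd $m$, one must also solve systems of two polynomial equations in two unknowns, and these can have infinitely many solutions.

**What we do.** We transfer a small amount from one coordinate to another, so that the mean stays fixed and only two terms of $M_m$ change. Such transfers are classical in majorization [5] and in resource allocation (Gibbs' lemma; see [7]), and for even $m$ we claim no new idea. From [4], we keep the division of the line by the endpoints and the exhaustive search over the few intervals that contain a threshold.

Our contribution is to make the same transfer handle odd moments, which in general are neither convex nor concave. Two values placed symmetrically about the mean contribute nothing to an odd moment, so we may move them toward each other for free. Hence, for every $m$, each extremum is attained at a point where *all coordinates that are not at endpoints are equal*. Only polynomials in one variable then remain to be optimized.

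**How time is counted.** Constants in $O(\cdot)$ may depend on $m$ and $C$. As in [4], arithmetic operations, comparisons, and finding the real roots of a nonzero polynomial of bounded degree take constant time. We only need polynomials in one variable, of degree less than $m$.

**Two tools.** The *test points* are the endpoints of the intervals, together with one point from each open gap, bounded or not, that these endpoints leave on the line. There are at most $4n+1$ test points, and sorting finds them in time $O(n\log n)$. Replacing a real number by the test point of its gap, or leaving it alone if it is an endpoint, preserves weak inequalities. It also preserves the position of the number (left, inside, or right) relative to every $\mathbf x_i$.

A *pattern* gives each interval one of the letters L, U, T. A point $x\in B$ *fits* the pattern if $x_i=\underline x_i$ for each L, $x_i=\overline x_i$ for each U, and all coordinates marked T have a common value $\tau$.

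To *process* a pattern is to find the least and greatest values of $M_m$ over the points that fit it. This takes time $O(n)$:

- If there is no T, we evaluate $M_m$ at the only such point.
- Otherwise, $\tau$ ranges over the intersection $J$ of the intervals marked T. If $J$ is empty, we discard the pattern.
- If $J$ is nonempty, we expand $M_m$ as a polynomial $P(\tau)$ of degree at most $m$, using that each $x_i-E$ is affine in $\tau$. We compare its values at the ends of $J$ and, unless $P$ is constant, at the roots of $P'$ in $J$.

## 2 First Result: The Lower Bound for Even $m$

**Theorem 1.** *For each fixed even $m$ and arbitrary intervals, $\underline M_m$ can be computed in time $O(n^2)$.*

The algorithm has two steps:

- For each test point $a$, process the pattern that gives U to the intervals lying to the left of $a$, T to those containing $a$, and L to those lying to the right of $a$.
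- Return the least value found.

For example, for three copies of $[-1,1]$, the test point $a=1$ gives the pattern TTT, and $\underline M_m=0$.

All proofs are collected in Section 5.

## 3 Second Result: The Upper Bound for Even $m$

**Theorem 2.** *For each fixed even $m$ and arbitrary intervals, $\overline M_m$ can be computed in time $O(2^n)$.*

The algorithm visits the vertices of $B$:

- Traverse the binary tree of choices $x_i\in\{\underline x_i,\overline x_i\}$, $i=1,\dots,n$. Maintain the sums $S_k=\sum x_i^k$, $0\le k\le m$, over the coordinates chosen so far. (For the variance, such updates are used in [1].)
- At each leaf, evaluate
$$M_m=\frac1n\sum_{k=0}^m\binom mk S_k\left(-\frac{S_1}{n}\right)^{m-k}.\tag{1}$$
- Return the greatest value found.

For three copies of $[-1,1]$, we get $\overline M_4=32/27$, attained at $(1,1,-1)$.

## 4 Third Result: Both Bounds for Every $m$ (Case When Few Intervals Overlap)

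Following [4], we call the intervals *$C$-wise disjoint* if no point belongs to $\mathbf x_i$ for $C$ different indices $i$. The next statement combines Theorems 3, 4, and 5 of [4].

**Theorem 3.** *Fix $m\ge2$ and $C\ge2$. For $C$-wise disjoint intervals, both $\underline M_m$ and $\overline M_m$ can be computed in time $O(n^2)$ if $m$ is even, and in time $O(n^3)$ if $m$ is odd.*

One algorithm covers all cases:

- For each pair of test points $a\le b$ (only $a=b$ if $m$ is even), do the following:
  - Split the intervals that contain neither $a$ nor $b$ into three groups, according to whether they lie in $(-\infty,a)$, $(a,b)$, or $(b,\infty)$.
  - Process every pattern in which each group has a common letter L or U. The intervals that contain $a$ or $b$ may have any letters.
- Return the least and the greatest values found.

For example, take $m=3$ and the intervals $[-1,-1]$, $[1,1]$, $[3/2,2]$. The pattern LLT gives $P(\tau)=2\tau^3/27-2\tau/3$, and the range of $M_3$ is $[-4\sqrt3/9,\,-20/27]$. The minimum is attained only at $\tau=\sqrt3$, so neither the letter T nor root finding can be dropped.

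## 5 Proofs

**Lemma.** *Let $m\ge 2$ and $\varepsilon\in\{1,-1\}$. There exist a point $x$ minimizing $\varepsilon M_m$ over $B$ and a number $t$ with the following property. Let $E$ be the mean of $x$, and put $g(s)=\varepsilon(s-E)^{m-1}$. Then every coordinate $x_i\ne t$ satisfies*

$$\text{either}\quad g(x_i)\le g(t)\ \text{ and }\ x_i=\overline x_i,\qquad\text{or}\quad g(x_i)\ge g(t)\ \text{ and }\ x_i=\underline x_i .\tag{2}$$

**Proof of the Lemma.** The minimizers form a nonempty compact set. Choose $x$ in this set with the least value of $Q=\sum x_i^2$. Order the real numbers by their $g$-values, breaking ties by size: $s\prec s'$ means that $g(s)<g(s')$, or that $g(s)=g(s')$ and $s<s'$. We claim that

$$x_i\prec x_j\quad\Longrightarrow\quad x_i=\overline x_i\ \text{ or }\ x_j=\underline x_j .\tag{3}$$

If (3) fails, then for small $\delta>0$ we can replace $x_i,x_j$ by $x_i+\delta,\ x_j-\delta$ without leaving $B$ or changing $E$.

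- If $g(x_i)<g(x_j)$, then $\varepsilon M_m$ changes by $\frac mn\,(g(x_i)-g(x_j))\,\delta+O(\delta^2)<0$.
- If $g(x_i)=g(x_j)$ and $x_i<x_j$, then $m$ is odd and $x_i-E=-(x_j-E)$. The two deviations remain opposite, so their $m$-th powers cancel both before and after the transfer. Thus $M_m$ is unchanged, while $Q$ changes by $2\delta(x_i-x_j+\delta)<0$.

Both cases contradict the choice of $x$, which proves (3).

Now sort the coordinates by $\prec$. Let $t$ be the value of the first one that is below its upper endpoint, or of the last one if there is none. If $x_i\prec t$, then $x_i=\overline x_i$ by the choice of $t$. If $t\prec x_i$, then $x_i=\underline x_i$ by (3). This is (2). ∎

**Proof of Theorem 1.** Apply the Lemma with $\varepsilon=1$. Since $g$ is strictly increasing, (2) says that $x_i<t$ forces $x_i=\overline x_i$, and $x_i>t$ forces $x_i=\underline x_i$. So $x_i=\overline x_i$ for intervals to the left of $t$, $x_i=\underline x_i$ for intervals to the right of $t$, and $x_i=t$ for intervals containing $t$. Hence the minimizer $x$ fits the pattern of the test point that replaces $t$.

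Every value found is a value of $M_m$ on $B$, so the least one is $\underline M_m$. There are $O(n)$ patterns, each taking time $O(n)$. ∎

**Proof of Theorem 2.** As an average of even powers of linear functions, $M_m$ is convex, so its maximum over $B$ is attained at a vertex. Formula (1) is the binomial expansion of $M_m$. The tree has fewer than $2^{n+1}$ nodes, each taking constant time. ∎

**Proof of Theorem 3.** Apply the Lemma with either sign $\varepsilon$. The function $g(s)-g(t)$ vanishes only at $t$ and, for odd $m$, at $2E-t$. Call these zeros $a\le b$, with $a=b$ if there is only one. By continuity, the function has a constant nonzero sign on each of $(-\infty,a)$, $(a,b)$, and $(b,\infty)$.

By (2), the intervals lying in any one of these three sets therefore all have $x_i=\overline x_i$, or all have $x_i=\underline x_i$. Also by (2), every other coordinate equals $\underline x_i$, $\overline x_i$, or $t$. Replacing $a$ and $b$ by test points leaves the three groups unchanged, so $x$ fits one of the processed patterns. Thus both extrema are found. Since every value found is a value of $M_m$ on $B$, the output is correct.

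At most $2C-2$ intervals contain $a$ or $b$, so each pair of test points yields at most $2^3\cdot3^{2C-2}$ patterns, and takes time $O(n)$ in total. There are $O(n)$ pairs for even $m$ and $O(n^2)$ pairs for odd $m$. ∎
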